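\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\T}{T}
\DeclareMathOperator{\D}{D}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Prox}{Prox}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Fv}{\mathcal{F}_v}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Short Proofs for a Riemannian Approach to Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the minimization of $f(X)+\lambda\|X\|_1$ over the set $\Fv$ of $n\times q$ matrices with orthonormal columns whose span contains a given vector $v$. Huang, Wei, Gallivan and Van Dooren proved that $\Fv$ is a compact embedded submanifold and that an inexact accelerated proximal gradient method on it converges globally. Short, self-contained proofs of both theorems are given. The first differentiates one quadratic map. The second passes to the limit before examining the line search, so that descent has to be checked along one curve and only to first order. It needs no Lipschitz gradient, second-order retraction bound or uniform step size.
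\end{abstract}

\section{Introduction}

Riemannian optimization treats a constrained problem as an unconstrained one on a manifold. To use it for a new model, one must show that the feasible set is a manifold and that the chosen method converges there. Huang, Wei, Gallivan and Van Dooren~\cite{HWGV} did both for
\begin{equation}\label{prob}
\min_{X\in\Fv} f(X)+\lambda\|X\|_1,\qquad
\Fv=\{X\in\R^{n\times q}: X^TX=I_q,\ v\in\mathrm{span}(X)\},
\end{equation}
where $f$ has a Lipschitz gradient, $\lambda\ge0$, and $v\in\R^n$ has positive entries. Problem~\eqref{prob} is a continuous model for $k$-means, community detection and normalized cut. Their two main results are the manifold theorem~\cite[Theorem~3.1]{HWGV} and the global convergence theorem~\cite[Theorem~4.1]{HWGV}.\footnote{Numbers of results and equations in~\cite{HWGV} refer to its arXiv version.} The second depends on the first, and we reprove both.

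\subsection{Our contribution}

For the manifold theorem, we note that the residual $v-YY^Tv$ is automatically orthogonal to the $q$ orthonormal columns of $Y$. Near a point $X\in\Fv$, it therefore vanishes as soon as its $n-q$ components along a \emph{fixed} complement of $X$ vanish. These components are quadratic in $Y$, and their derivative is visibly onto.

For the convergence theorem, we record each inexact step by three relations that are preserved under limits. If the limiting direction at an accumulation point is zero, then the relations say that the point is stationary. If it is nonzero, then one fixed step size passes the line search at the limit and hence along the subsequence, which is impossible.

Neither proof uses a result of~\cite{HWGV} or any other convergence analysis. The hypotheses also become weaker. Any $v\neq0$ is allowed, $f$ need only be continuously differentiable, and the line search parameter may range over $(0,3/(4\mu))$ instead of $(0,1/(8\mu)]$, where $\mu$ is the proximal parameter.

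\subsection{Related work}

Carson et al.~\cite{CMVW} used $\Fv$ as a manifold when $v$ is the all-ones vector. The proof in~\cite{HWGV}, which recent work such as~\cite{XJZLS} still cites for this fact, takes $Y_\perp^Tv$ as a local defining function. It builds a moving orthonormal complement $Y_\perp$ from the Riemannian exponential and its inverse, and differentiates it by means of vector transports. We keep the strategy of a local defining function. In effect we replace $Y_\perp$ by $(I-YY^T)X_\perp$, following the standard device of projecting a fixed basis to obtain a local frame. One could instead exhibit $\Fv$ as an orbit of $X\mapsto Q_1XQ_2$, with $Q_1,Q_2$ orthogonal and $Q_1v=v$, the symmetry behind the retraction of~\cite{CMVW}. That route needs transitivity, a stabilizer computation and the theorem on orbits of compact Lie groups.

The convergence proof in~\cite{HWGV} identifies the inexact step with the solution of a perturbed subproblem and applies strong convexity. It then refers to~\cite[Lemma~5.2]{CMSZ} for a uniform step size, which rests on the retraction bounds of~\cite{BAC}, and to the proof of~\cite[Theorem~1]{HW} for the passage to the limit. Later analyses treat related methods with other stopping rules. Jiang et al.~\cite{JXCL}, Zheng et al.~\cite{ZYMX} and Zhang~\cite{Zha} all use a quadratic upper bound on $f$, uniform retraction estimates, and a comparison with the exact solution of the subproblem. These tools also give them complexity bounds, which are not our aim. The proof of Theorem~\ref{thm:conv} uses none of the three.

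Two ingredients of that proof are borrowed. The subgradient estimate~\eqref{eq:g} is the computation in the proof of~\cite[Lemma~3.1]{Zha}, and its error term already appears in~\cite[Lemma~4.1]{HWGV}. Carrying strict descent from a limit point to nearby iterates is the classical argument of Zangwill~\cite{Zan} and Polak~\cite{Pol}. Line search convergence without a Lipschitz gradient is known for smooth functions on manifolds~\cite[Theorem~4.3.1]{AMS} and for composite functions on Euclidean space~\cite{TY,BLPP}. Our observation is that the classical argument applies directly to the method of~\cite{HWGV} once the subgradient and the unprojected step are carried to the limit together with the iterate.

\subsection{Organization}

Section~\ref{sec:prelim} lists the textbook facts that are used. Section~\ref{sec:manifold} proves the manifold theorem. Section~\ref{sec:alg} states the method, proves the convergence theorem, and discusses the cap on the line search. Section~\ref{sec:con} concludes.

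\section{Notation and Preliminaries}\label{sec:prelim}

Let $1\le q\le n$, and give $\R^{n\times q}$ the Frobenius inner product and norm. The set $\St(q,n)$ of matrices with orthonormal columns is a compact embedded submanifold of $\R^{n\times q}$ of dimension $nq-q(q+1)/2$. If $X_\perp$ completes $X\in\St(q,n)$ to an orthogonal matrix $(X\ X_\perp)$, then
\[
\T_X\St(q,n)=\{X\Omega+X_\perp K:\ \Omega^T=-\Omega,\ K\in\R^{(n-q)\times q}\},
\]
see~\cite[Chapter~3]{AMS}. Being an embedded submanifold of a given dimension is a local property, and an embedded submanifold of an embedded submanifold is embedded. We use the regular level set theorem~\cite[Chapter~5]{Lee}: if $h$ is a smooth map from a manifold to $\R^m$, $h(X)=0$, and $\D h(X)$ is onto, then near $X$ the set $h^{-1}(0)$ is an embedded submanifold of codimension $m$, with tangent space $\ker\D h(X)$ at $X$.

For an embedded submanifold $\M$ of $\R^{n\times q}$, let $P_x$ be the orthogonal projection onto $\T_x\M$. It is continuous in $x$, because the tangent spaces locally have continuous bases. The Riemannian gradient is $\grad f(x)=P_x\nabla f(x)$. A retraction is a smooth map $(x,\eta)\mapsto R_x(\eta)$ from the tangent bundle to $\M$ such that\footnote{The retractions~\cite[(3.7), (3.8)]{HWGV} are defined on the whole tangent bundle. Section~\ref{sec:conv} is unchanged if $R$ is defined only on an open set containing the zero vectors and the vectors at which the method evaluates it.}
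\begin{equation}\label{eq:retr}
R_x(t\eta)=x+t\eta+o(t)\quad\text{as }t\to0,\text{ for each fixed }(x,\eta).
\end{equation}

Let $g:\R^{n\times q}\to\R$ be convex and $L_g$-Lipschitz. We write $s\in\partial g(y)$ if $g(u)\ge g(y)+\ip{s}{u-y}$ for all $u$. This relation is preserved under limits in $(y,s)$, and the choice $u=y+s$ shows that $\|s\|\le L_g$. For $\mu>0$, the minimizer $p=\Prox_{\mu g}(u)$ of $\frac12\|p-u\|^2+\mu g(p)$ satisfies the optimality condition~\cite[Theorem~6.39]{Beck}
\begin{equation}\label{eq:prox}
(u-p)/\mu\in\partial g(p).
\end{equation}
If $f$ is continuously differentiable, the Clarke subdifferential of $F=f+g$ is $\partial F=\nabla f+\partial g$. A point $x\in\M$ is \emph{stationary} if $0\in P_x\partial F(x)$.

\section{Manifold Structure of $\Fv$}\label{sec:manifold}

Theorem~\ref{thm:manifold} is~\cite[Theorem~3.1]{HWGV}, stated for any nonzero $v$. The set $\Fv$ is nonempty because $v/\|v\|$ extends to an orthonormal basis.

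\begin{theorem}\label{thm:manifold}
Let $v\ne0$. Then $\Fv$ is a compact embedded submanifold of $\St(q,n)$, and hence of $\R^{n\times q}$, of dimension $nq-q(q+1)/2-(n-q)$.
\end{theorem}

\begin{proof}
For $Y\in\St(q,n)$, let $r(Y)=YY^Tv-v$. Then $Y^Tr(Y)=0$, and $\Fv=r^{-1}(0)$ is closed in $\St(q,n)$, hence compact. Fix $X\in\Fv$. For $Y$ near $X$, the square matrix $(Y\ X_\perp)$ is invertible, so $r(Y)=0$ if and only if
\[
h(Y):=X_\perp^Tr(Y)=(X_\perp^TY)(Y^Tv)\in\R^{n-q}
\]
vanishes. The first factor is zero at $Y=X$, so
\begin{equation}\label{eq:Dh}
\D h(X)[X\Omega+X_\perp K]=KX^Tv .
\end{equation}
Since $K$ is arbitrary and $\|X^Tv\|=\|v\|\neq0$, this map is onto $\R^{n-q}$. The regular level set theorem completes the proof.
\end{proof}

By~\eqref{eq:Dh}, $\T_X\Fv$ is the subspace of $\T_X\St(q,n)$ on which $KX^Tv=0$. This recovers the tangent space in~\cite[Theorem~3.2]{HWGV}.

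\section{The Accelerated Manifold Proximal Gradient Method}\label{sec:alg}

We now write points in lowercase and minimize $F=f+g$ over $\M$ under Assumption~\ref{as}.

\begin{assumption}\label{as}
The set $\M$ is an embedded submanifold of $\R^{n\times q}$ with a retraction $R$. The function $f$ is continuously differentiable near $\M$, and $g:\R^{n\times q}\to\R$ is convex and $L_g$-Lipschitz. The parameters satisfy $\mu>0$, $0<\sigma<3/(4\mu)$ and $0<\nu<1$.
\end{assumption}

By Theorem~\ref{thm:manifold}, this includes the setting of~\cite{HWGV}, in which $\M=\Fv$, $g=\lambda\|\cdot\|_1$, $\nabla f$ is Lipschitz on $\M$, and $\sigma\le1/(8\mu)$.

\subsection{Algorithm description}

A direction at $x\in\M$ approximately minimizes $\ip{\grad f(x)}{\eta}+\frac1{2\mu}\|\eta\|^2+g(x+\eta)$ over $\eta\in\T_x\M$, in the following sense.\footnote{The safeguard in~\cite{HWGV} displays a norm $\|\cdot\|_{W_{z_k}}$ that is not defined there. Its stopping rule and its analysis use the Frobenius norm, and so do we.} Let $B_x$ be a linear isometry from a coordinate space onto the normal space $(\T_x\M)^\perp$. A multiplier $\Lambda$ determines
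\begin{equation}\label{eq:w}
w=\Prox_{\mu g}\bigl(x-\mu(\grad f(x)-B_x\Lambda)\bigr)-x,\qquad \eta=P_xw .
\end{equation}
The inner solver may return any $\Lambda$ whose residual $\|B_x^Tw\|=\|w-\eta\|$ satisfies
\begin{equation}\label{eq:stop}
\|w-\eta\|\le\sqrt{4\mu^2L_g^2+\|\eta\|^2/2}-2\mu L_g ,
\end{equation}
and we then call $\eta$ a \emph{direction at $x$}. In~\cite{HWGV}, the quantities $w$, $\eta$ and $B_x^Tw$ are written $v(\Lambda)$, $\hat v(\Lambda)$ and $\Psi(\Lambda)$.

Algorithm~\ref{alg} combines Algorithms~3 and~4 of~\cite{HWGV}. Their pseudocode also reports a failure after $N_{\max}$ reductions of the step size, an event that their convergence proof disregards. A run without such a failure is a run of Algorithm~\ref{alg}. We return to the cap in Section~\ref{sec:cap}.

\begin{algorithm}[ht]
\caption{Inexact accelerated manifold proximal gradient method of~\cite{HWGV}}
\label{alg}
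\begin{algorithmic}[1]
\Require $x_0\in\M$, parameters $\mu,\sigma,\nu$, and an integer $N\ge1$;
\State $y_0=z_0=x_0$ and $t_0=1$;
\For{$k=0,1,\ldots$}
\If{$N$ divides $k$} \Comment{Safeguard}
\State Compute a direction $\eta$ at $z_k$;
\State\label{st:ls} Take the first $\alpha$ among $1,\nu,\nu^2,\ldots$ with $F(R_{z_k}(\alpha\eta))\le F(z_k)-\sigma\alpha\|\eta\|^2$;
\State If $F(R_{z_k}(\alpha\eta))<F(x_k)$, reset $x_k=y_k=R_{z_k}(\alpha\eta)$ and $t_k=1$;
\State\label{st:z} $z_{k+N}=x_k$;
\EndIf
\State Compute a direction $\eta'$ at $y_k$, and set $x_{k+1}=R_{y_k}(\eta')$;
\State $t_{k+1}=\frac12\bigl(1+\sqrt{1+4t_k^2}\bigr)$ and $y_{k+1}=R_{x_{k+1}}\bigl(\frac{1-t_k}{t_{k+1}}P_{x_{k+1}}(x_k-x_{k+1})\bigr)$;
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Global convergence analysis}\label{sec:conv}

Given a direction $\eta$ at $x$, put $s=B_x\Lambda-\grad f(x)-w/\mu$. Then
\begin{equation}\label{eq:rel}
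s\in\partial g(x+w),\qquad
\eta=-\mu P_x(\nabla f(x)+s),\qquad
\|w-\eta\|^2+4\mu L_g\|w-\eta\|\le\tfrac12\|\eta\|^2 .
\end{equation}
The first relation is~\eqref{eq:prox}, the second follows by applying $P_x$ to the definition of $s$, and the third is~\eqref{eq:stop} with the square root cleared. Lemma~\ref{le:descent} shows that these relations alone give descent. It concerns one fixed quadruple, and no uniformity is claimed or needed.

\begin{lemma}\label{le:descent}
Suppose Assumption~\ref{as} holds. If $x\in\M$ and $(x,\eta,w,s)$ satisfies~\eqref{eq:rel} with $\eta\ne0$, then for all sufficiently small $t>0$,
\begin{equation}\label{eq:strict}
F(R_x(t\eta))<F(x)-\sigma t\|\eta\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The first relation gives $g(x+w)-g(x)\le\ip{s}{w}$. Replacing $w$ by $\eta$ changes each side by at most $L_g\|w-\eta\|$, which is at most $\|\eta\|^2/(8\mu)$ by the third relation. Hence
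\begin{equation}\label{eq:g}
g(x+\eta)-g(x)\le\ip{s}{\eta}+\frac{\|\eta\|^2}{4\mu}.
\end{equation}
By~\eqref{eq:retr}, the differentiability of $f$ and the Lipschitz continuity of $g$, we have for $0<t\le1$
\begin{equation}\label{eq:expand}
\begin{aligned}
F(R_x(t\eta))-F(x)&=t\ip{\nabla f(x)}{\eta}+g(x+t\eta)-g(x)+o(t)\\
&\le t\ip{\nabla f(x)+s}{\eta}+\frac{t\|\eta\|^2}{4\mu}+o(t)
=-\frac{3t}{4\mu}\|\eta\|^2+o(t).
\end{aligned}
\end{equation}
The inequality uses the convexity of $g$ and~\eqref{eq:g}, and the last equality uses the second relation. Since $\sigma<3/(4\mu)$, the result follows.
\end{proof}

In particular, Step~\ref{st:ls} always terminates: Lemma~\ref{le:descent} applies if $\eta\neq0$, and $\alpha=1$ is accepted if $\eta=0$. Theorem~\ref{thm:conv}, which contains~\cite[Theorem~4.1]{HWGV}, follows by applying the same lemma at a limit.

\begin{theorem}\label{thm:conv}
Suppose Assumption~\ref{as} holds. Then every accumulation point $z_*\in\M$ of the sequence $z_0,z_N,z_{2N},\ldots$ of Algorithm~\ref{alg} satisfies $0\in P_{z_*}\partial F(z_*)$.
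\end{theorem}

\begin{proof}
Let $\eta_i,w_i,s_i,\alpha_i$ be the quantities of the safeguard at $z_{iN}$. Steps~\ref{st:ls}--\ref{st:z} give
\[
F(z_{(i+1)N})\le F(z_{iN})-\sigma\alpha_i\|\eta_i\|^2 .
\]
Thus $F(z_{iN})$ decreases to $F(z_*)$, and $\alpha_i\|\eta_i\|^2\to0$.

Take a subsequence along which $z_{iN}\to z_*$. The three relations in~\eqref{eq:rel} show in turn that $s_i$, $\eta_i$ and $w_i$ are bounded along it. After passing to a further subsequence, $(z_{iN},\eta_i,w_i,s_i)$ converges to a limit $(z_*,\eta_*,w_*,s_*)$, which again satisfies~\eqref{eq:rel}.

Suppose that $\eta_*\ne0$. By Lemma~\ref{le:descent}, the strict inequality~\eqref{eq:strict} holds at $(z_*,\eta_*)$ for some fixed trial step $t=\nu^m$. By continuity of $F$ and $R$, it holds with the same $t$ at $(z_{iN},\eta_i)$ for all large $i$ in the subsequence. Then $\alpha_i\ge t$ for these $i$, which contradicts $\alpha_i\|\eta_i\|^2\to0$.

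Hence $\eta_*=0$. Now~\eqref{eq:rel} gives $w_*=0$, $s_*\in\partial g(z_*)$ and $P_{z_*}(\nabla f(z_*)+s_*)=0$.
\end{proof}

For $\M=\Fv$, compactness ensures that accumulation points exist and all lie in $\M$. This completes the proofs of both main theorems of~\cite{HWGV}.

\subsection{The cap on the line search}\label{sec:cap}

This subsection is not used above. It shows that nothing was lost by omitting $N_{\max}$ from Algorithm~\ref{alg}. First, under the hypotheses of~\cite{HWGV}, a sufficiently large cap is never reached. This is the role of~\cite[Lemma~4.2]{HWGV}, and the estimate is the standard one of~\cite{BAC,CMSZ}.

\begin{lemma}\label{le:cap}
Suppose Assumption~\ref{as} holds, $\M$ is compact, and $\nabla f$ is $L_f$-Lipschitz on $\M$. Then the number of reductions in Step~\ref{st:ls} is bounded by a constant independent of the run and of $k$.
\end{lemma}

\begin{proof}
Let $G=\max_\M\|\nabla f\|$. By~\eqref{eq:rel}, every direction has $\|\eta\|\le\rho:=\mu(G+L_g)$. Let $\kappa$ bound the second derivative of $u\mapsto R_x(u)$ over the compact set of tangent pairs $(x,u)$ with $\|u\|\le\rho$. For $c(t)=R_x(t\eta)$ and $0\le t\le1$, integration of $\|c''(t)\|\le\kappa\|\eta\|^2$ gives
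\[
\|c'(t)-\eta\|\le\kappa t\|\eta\|^2,\qquad
\|c(t)-x-t\eta\|\le\tfrac12\kappa t^2\|\eta\|^2,\qquad
\|c(t)-x\|\le(1+\kappa\rho)t\|\eta\|.
\]
Therefore $g(c(t))-g(x+t\eta)\le\frac12L_g\kappa t^2\|\eta\|^2$, and
\begin{align*}
(f\circ c)'(t)-\ip{\nabla f(x)}{\eta}
&=\ip{\nabla f(c(t))}{c'(t)-\eta}+\ip{\nabla f(c(t))-\nabla f(x)}{\eta}\\
&\le\bigl(G\kappa+L_f(1+\kappa\rho)\bigr)t\|\eta\|^2 .
\end{align*}
After integration, the remainder in~\eqref{eq:expand} is at most $Ct^2\|\eta\|^2$, where $2C=\kappa(G+L_g)+L_f(1+\kappa\rho)$. The trial step $\nu^m$ thus passes the test whenever $C\nu^m\le3/(4\mu)-\sigma$.
\end{proof}

Second, the convergence theorem cannot be read as covering runs that ignore a reported failure and continue with the last trial step. Example~\ref{ex} shows that it would then be false.

\begin{example}\label{ex}
Let $n=q=2$, so that $\Fv$ is the orthogonal group, and take $R_X(X\Omega)=Xe^{\Omega}$, $g=\lambda\|\cdot\|_1$ and $\nu=1/2$. Given $\mu$, $\lambda$ and $N_{\max}$, set
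\[
J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad
\theta=2^{N_{\max}+1}\pi,\qquad
f(X)=-(\lambda+\theta/\mu)\ip{J}{X},\qquad x_0=I.
\]
At $x=I$, the normal vector $B_x\Lambda=\lambda I$ gives $w=\eta=\theta J$ in~\eqref{eq:w}, by soft thresholding. The residual is zero, so~\eqref{eq:stop} holds. Since $R_I(2^{-j}\eta)=I$ for $0\le j\le N_{\max}$, every capped search fails and all iterates remain at $I$. However, $J$ is tangent at $I$, and $\ip{\nabla f(I)+s}{J}\le-2\theta/\mu<0$ for every $s\in\partial g(I)$. Thus $I$ is not stationary.
\end{example}

\section{Conclusions}\label{sec:con}

The manifold structure of $\Fv$ was obtained from the single derivative~\eqref{eq:Dh}, and global convergence from the relations~\eqref{eq:rel} and one first-order expansion. Lipschitz continuity of $\nabla f$ and second-order information on the retraction were used only to bound the length of the line search uniformly. As in~\cite{HWGV}, the convergence theorem concerns accumulation points of the safeguard sequence and does not assert a rate.

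\begin{thebibliography}{HWGV25}

\bibitem[AMS08]{AMS}
P.-A. Absil, R. Mahony, and R. Sepulchre.
\emph{Optimization Algorithms on Matrix Manifolds}. Princeton University Press, 2008.

\bibitem[BAC19]{BAC}
N. Boumal, P.-A. Absil, and C. Cartis.
Global rates of convergence for nonconvex optimization on manifolds.
\emph{IMA J. Numer. Anal.}, 39(1):1--33, 2019.

\bibitem[Bec17]{Beck}
A. Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.

\bibitem[BLPP16]{BLPP}
S. Bonettini, I. Loris, F. Porta, and M. Prato.
Variable metric inexact line-search-based methods for nonsmooth optimization.
\emph{SIAM J. Optim.}, 26(2):891--921, 2016.

\bibitem[CMSZ20]{CMSZ}
S. Chen, S. Ma, A. M.-C. So, and T. Zhang.
Proximal gradient method for nonsmooth optimization over the Stiefel manifold.
\emph{SIAM J. Optim.}, 30(1):210--239, 2020.

\bibitem[CMVW17]{CMVW}
T. Carson, D. G. Mixon, S. Villar, and R. Ward.
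Manifold optimization for $k$-means clustering.
In \emph{International Conference on Sampling Theory and Applications}, 2017.

\bibitem[HW22]{HW}
W. Huang and K. Wei.
An extension of fast iterative shrinkage-thresholding algorithm to Riemannian optimization for sparse principal component analysis.
\emph{Numer. Linear Algebra Appl.}, 29(1):e2409, 2022.

\bibitem[HWGV25]{HWGV}
W. Huang, M. Wei, K. A. Gallivan, and P. Van Dooren.
A Riemannian optimization approach to clustering problems.
\emph{J. Sci. Comput.}, 103:8, 2025. arXiv:2208.03858.

\bibitem[JXCL25]{JXCL}
B. Jiang, M. Xu, X. Cai, and Y.-F. Liu.
An inexact proximal framework for nonsmooth Riemannian difference-of-convex optimization.
arXiv:2509.08561, 2025.

\bibitem[Lee13]{Lee}
J. M. Lee. \emph{Introduction to Smooth Manifolds}. Second edition, Springer, 2013.

\bibitem[Pol71]{Pol}
E. Polak. \emph{Computational Methods in Optimization: A Unified Approach}. Academic Press, 1971.

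\bibitem[TY09]{TY}
P. Tseng and S. Yun.
A coordinate gradient descent method for nonsmooth separable minimization.
\emph{Math. Program.}, 117:387--423, 2009.

\bibitem[XJZ$^+$26]{XJZLS}
M. Xu, B. Jiang, H. Zhang, Y.-F. Liu, and A. M.-C. So.
Riemannian difference-of-convex optimization for K-means clustering.
arXiv:2609.34310, 2026.

\bibitem[Zan69]{Zan}
W. I. Zangwill. \emph{Nonlinear Programming: A Unified Approach}. Prentice-Hall, 1969.

\bibitem[Zha26]{Zha}
N. Zhang.
An inexact Riemannian proximal momentum variance-reduced method: complexity bounds and KL sequential convergence.
arXiv:2608.16355, 2026.

\bibitem[ZYMX25]{ZYMX}
Z. Zheng, X. Yu, S. Ma, and L. Xue.
An inexact manifold proximal linear algorithm with adaptive stopping criteria.
arXiv:2508.19234, 2025.

\end{thebibliography}

\end{document}
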